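\documentclass[a4paper,12pt]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{property}[theorem]{Property}
\newtheorem*{theoremA}{Theorem A}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\setX}{\mathcal{X}}

\begin{document}
\begin{frontmatter}

\title{A short proof of the classification of single interval antiviral treatments in the target-cell model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the target-cell-limited model, a higher antiviral dose does not always save more cells. Perez et al.\ (2021) classified single interval treatments into four scenarios: quasi optimal, soft long-term, strong long-term and short-term. Their proof uses a stability theory of equilibrium sets and the Lambert function. In this work the classification is derived from one linear balance law and one-variable calculus. The original conventions are kept: a fixed dose acts through a constant efficacy, the drug effect ends with the treatment, and long-term statements concern sufficiently large final times. The proof includes the comparison of different doses and of their second waves, and it needs no separation of time scales. The stability theorem, which is no longer an ingredient, is recovered in a few lines.
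\end{abstract}

\begin{keyword}
In-host infection model, Final size, Single interval treatment, Viral rebound.
\end{keyword}
\end{frontmatter}

\section{Introduction}

The target-cell-limited (UIV) model is a standard description of acute infections such as influenza and COVID-19 \cite{baccam,abuin}. It has a critical level $U^*$ of uninfected cells, above which the virus is able to spread. Every therapy ends at some time, so one that preserves too many cells only postpones the infection. Perez et al.\ \cite[Theorem~5.8]{perez} turned this observation into a classification of the treatments applied on a single time interval. A long course at a particular \emph{Goldilocks} dose leaves almost $U^*$ cells. Softer, stronger or shorter courses leave fewer, and the stronger ones cause a rebound.

The proof in \cite{perez} follows the one given for the SIR model in \cite{gonzalez}. It imports the convergence of solutions from \cite{abuin}, writes the final state with the Lambert function, and maximizes that expression over a family of domains. It then proves the stability of an equilibrium set by means of a family of Lyapunov functions and a compactness lemma. It also uses a list of monotonicity properties whose proof is omitted \cite[Property~3.5]{perez}. Two further claims are asserted without proof: that a larger dose leaves more cells at the end of a long treatment, and that it produces a larger second wave.

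The proof given here needs none of these steps. One balance law gives the convergence of solutions and, for every constant efficacy, a scalar equation for the limit (Lemma~\ref{lem:main}). Applied at the start of the treatment, this equation orders the doses. Applied at the end, it gives the final number of cells in all four scenarios. The second wave is then handled by comparing scalar differential equations.

Several ingredients are known. The first integral used below goes back to Kermack and McKendrick \cite{km}. It is one of the Lyapunov functions of \cite{perez}, and formula \eqref{eq:final} is the final size formula of \cite{abuin,perez} in another notation. For the SIR model, the closest arguments are those of Bliman et al.\ \cite{bliman} and Evain and Loeb \cite{evain}, who follow the first integral during an intervention and compute the constant intervention that leads to herd immunity. For the untreated UIV model, Nanayakkara and Tabuada \cite{nt} use the same balance law to bound the viral peak from above, together with an invariant half-space similar to the one behind \eqref{eq:barrier}. What this work adds is a direct and complete route from such elementary facts to the whole classification.

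Section~\ref{sec:model} recalls the model and Section~\ref{sec:final} determines its final state. Treatments are introduced in Section~\ref{sec:treat}, and the classification is stated and proved in Section~\ref{sec:control}. Section~\ref{sec:conc} contains the conclusions. The stability theorem of \cite{perez} is deduced in the Appendix.

\subsection{Notation}

The state space is $\setX:=\mathbb{R}^3_{\ge0}$. A dot denotes a time derivative. The subscripts $i$ and $f$ denote values at the initial and final times $t_i$ and $t_f$ of a treatment, so that $U_f=U(t_f)$, for instance.

\section{Review of the UIV model}\label{sec:model}

Uninfected cells $U$, infected cells $I$ and virus $V$ obey
\begin{equation}\label{eq:sys}
\begin{aligned}
\dot U&=-\beta(1-\eta)UV,\\
\dot I&=\beta(1-\eta)UV-\delta I,\\
\dot V&=pI-cV,
\end{aligned}
\end{equation}
with constants $\beta,\delta,p,c>0$. The antiviral efficacy $\eta(t)\in[0,1)$ is piecewise continuous, and $\eta=0$ corresponds to the untreated system. Define the \textbf{critical value} and the \textbf{infection load} by
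\[
U^*:=\frac{c\delta}{\beta p},\qquad Y:=I+\frac{\delta}{p}V .
\]
Adding the equations with weights $1,1,\delta/p$ gives the \textbf{balance law}
\begin{equation}\label{eq:balance}
\dot U+\dot Y=-\beta U^*V ,
\end{equation}
in which $\eta$ does not appear.

The set $\setX$ is invariant, since each derivative is nonnegative where its variable vanishes. By \eqref{eq:balance}, solutions in $\setX$ are bounded, so they exist for all future times. If $U(t_0)>0$ and $Y(t_0)>0$, variation of constants shows that $U$ and $V$ are positive for $t>t_0$. In that case $U$ is strictly decreasing.

\section{Characterization of the final state}\label{sec:final}

\begin{lemma}[Final state]\label{lem:main}
Consider a solution of \eqref{eq:sys} in $\setX$ with $U(t_0)>0$ and $Y(t_0)>0$. Then $Y(t)\to0$ and $U(t)$ decreases to a limit $\bar U>0$. If $\eta$ is constant for $t\ge t_0$, then $Y(t)=F_\eta(U(t))$ for $t\geq t_0$, where
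\begin{equation}\label{eq:F}
F_\eta(s):=Y(t_0)+U(t_0)-s-\frac{U^*}{1-\eta}\ln\frac{U(t_0)}{s},
\end{equation}
and $\bar U$ is the only zero of $F_\eta$ in $(0,U(t_0))$.
\end{lemma}

\begin{proof}
Both $U$ and $U+Y$ are nonincreasing and nonnegative, so $U$ and $Y$ converge. By \eqref{eq:balance}, $V$ is integrable on $[t_0,\infty)$, and therefore
\[
\bar U\ge U(t_0)\exp\Big(-\beta\int_{t_0}^\infty V\Big)>0 .
\]
Since $pI=\dot V+cV$ and $V$ is bounded, $I$ is integrable as well. Thus $Y$ is integrable, and its limit is $0$.

For constant $\eta$, substitute $-\beta V=\dot U/((1-\eta)U)$ in \eqref{eq:balance} and integrate. This gives $Y=F_\eta(U)$ and, in the limit, $F_\eta(\bar U)=0$. There is no other zero in $(0,U(t_0))$, because $F_\eta$ is concave and $F_\eta(U(t_0))>0$.
\end{proof}

\subsection{The untreated system}

Consider the convex function
\[
\Phi(s):=s-U^*-U^*\ln\frac{s}{U^*},\qquad \Phi'(s)=1-\frac{U^*}{s}.
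\]
It decreases strictly from $+\infty$ to $0$ on $(0,U^*]$, and increases strictly on $[U^*,\infty)$. Let $g:[0,\infty)\to(0,U^*]$ be the inverse of the decreasing branch. It is continuous and strictly decreasing, and $g(0)=U^*$.

When $\eta=0$ for $t\ge t_0$, we write $U_\infty$ for $\bar U$. The identity $Y=F_0(U)$ then reads
\begin{equation}\label{eq:first}
\Phi(U(t))+Y(t)=J:=\Phi(U(t_0))+Y(t_0),\qquad t\ge t_0 .
\end{equation}
Hence $\Phi(U_\infty)=J>\Phi(U(t_0))$, although $U_\infty<U(t_0)$. This excludes $U_\infty\ge U^*$, so
\begin{equation}\label{eq:final}
U_\infty=g(J)<U^* .
\end{equation}

\section{Inclusion of the antiviral treatment}\label{sec:treat}

From now on the initial state is $(U_0,0,\epsilon)$, with $U_0>U^*$ and $\epsilon>0$, and a starting time $t_i>0$ is fixed. A \textbf{single interval treatment} follows a prescribed efficacy $\eta:[t_i,\infty)\to[0,1)$ up to a finite time $t_f>t_i$. Outside $[t_i,t_f]$ the efficacy is zero. Its outcome $U_\infty$ is thus the limit of $U$ for the untreated system started at $(U_f,I_f,V_f)$, which is the quantity studied in \cite[Theorem~5.8]{perez}.

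Let $L$ be the limit that $U$ would reach if the treatment were never stopped. By Lemma~\ref{lem:main}, $U_f>L>0$ and
\begin{equation}\label{eq:qss}
(U_f,I_f,V_f)\to(L,0,0)\qquad\text{as }t_f\to\infty .
\end{equation}
In \cite{perez}, a treatment is \emph{long-term}, or reaches a \emph{quasi steady state}, when $t_f$ is large enough for the state to be close to this limit. Accordingly, long-term statements below are statements about all sufficiently large $t_f$.

\begin{definition}[Strength of a treatment]\label{def:strength}
A treatment is \emph{soft}, \emph{Goldilocks} or \emph{strong} if $L<U^*$, $L=U^*$ or $L>U^*$, respectively. Of two treatments, the one with the larger $L$ is the \emph{stronger}, and the other is the \emph{softer}.
\end{definition}

Perez et al.\ define the Goldilocks dose by the same condition $L=U^*$, but they order treatments by dose. In their analysis a fixed dose is represented by a constant efficacy, which increases with the dose (see \cite[Section~5.1]{perez}, in particular the footnote to Definition~5.4). The next property shows that the two orders coincide.

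\begin{property}[Ordering of the doses]\label{prop:dose}
For constant efficacies $\eta\in[0,1)$, the limit $L=L(\eta)$ is strictly increasing in $\eta$. A Goldilocks efficacy exists if and only if $U_i>U^*$, and it is then given by
\begin{equation}\label{eq:gold}
\eta^g=1-\frac{U^*\ln(U_i/U^*)}{U_i+Y_i-U^*}\in(0,1).
\end{equation}
\end{property}

\begin{proof}
Apply Lemma~\ref{lem:main} with $t_0=t_i$. If $\eta<\eta'$, then \eqref{eq:F} gives
\[
F_{\eta'}(L(\eta))<F_\eta(L(\eta))=0<F_{\eta'}(U_i),
\]
so the zero $L(\eta')$ lies between $L(\eta)$ and $U_i$. Next, $L(\eta)=U^*$ holds exactly when $U^*<U_i$ and $F_\eta(U^*)=0$. Solving for $\eta$ gives \eqref{eq:gold}. This value lies in $(0,1)$ because $0<U^*\ln(U_i/U^*)<U_i-U^*$.
\end{proof}

\begin{remark}
The theorem in \cite{perez} presupposes that the Goldilocks dose exists. It also assumes that $\epsilon$ is small and that $t_i$ precedes the untreated viral peak. These assumptions are not needed below. If $U_i\le U^*$, every treatment is soft.
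\end{remark}

\section{Control}\label{sec:control}

The following is \cite[Theorem~5.8]{perez}, with each approximate statement written as a limit or an inequality. Let
\[
\hat V_f:=\max_{t\ge t_f}V(t),
\]
which exists because $V$ is positive and tends to zero. Let $\kappa$ be the positive solution of $\kappa(c+\delta+\kappa\beta U_0)=p$. This constant does not depend on the treatment.

\begin{theorem}[The four treatment scenarios]\label{thm:main}
Consider system \eqref{eq:sys} with initial state $(U_0,0,\epsilon)$, where $U_0>U^*$ and $\epsilon>0$, under a single interval treatment. Then
\begin{equation}\label{eq:outcome}
U_\infty=g(J_f)<U^*,\qquad J_f:=\Phi(U_f)+I_f+\frac{\delta}{p}V_f .
\end{equation}
In particular, with the other two coordinates fixed, $U_\infty$ increases strictly when $U_f$ moves towards $U^*$, when $I_f$ decreases, or when $V_f$ decreases. Moreover:
\begin{enumerate}[i.]
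\item \textbf{Quasi optimal treatment.} For a Goldilocks treatment, $U_f$ decreases to $U^*$ and $U_\infty\to U^*$ as $t_f\to\infty$. The outcome $U_\infty$ is nondecreasing in $t_f$, and it is strictly increasing if $\eta>0$, as for $\eta=\eta^g$.

\item \textbf{Soft long-term treatment.} If $U_f<U^*$, then
\begin{equation}\label{eq:soft}
0\le U_f-U(t)\le U_f-U_\infty\le\frac{U_f\,Y_f}{U^*-U_f},\qquad t\ge t_f .
\end{equation}
For a soft treatment this applies for all large $t_f$, and the bound tends to $0$. Of two soft treatments, the softer has the smaller $U_\infty$ whenever both final times are large enough.

\item \textbf{Strong long-term treatment.} If $U_f>U^*$, then $\hat V_f>\kappa\Phi(U_f)$. For a strong treatment, therefore, $\hat V_f>\kappa\Phi(L)>0$ for every $t_f$, while $V_f\to0$. So for all large $t_f$ there is a second wave, which peaks after $t_f$. Of two strong treatments, the stronger has the smaller $U_\infty$ and the larger second wave whenever both final times are large enough. The wave is larger both in its peak $\hat V_f$ and in its area $\int_{t_f}^\infty V\,dt$.

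\item \textbf{Short-term treatment.} For every treatment and every value of $U_f$, including $U_f=U^*$,
\begin{equation}\label{eq:short}
U_\infty\le U^*\exp\Big(-\sqrt{2\beta V_f/c}\,\Big).
\end{equation}
Thus all treatments stopped with $V_f\ge v>0$ fall short of the value $U^*$, approached in item i, by a positive margin that depends only on $v$ and the model parameters.
\end{enumerate}
\end{theorem}

\begin{proof}
Formula \eqref{eq:outcome} is \eqref{eq:final} with $t_0=t_f$. Its monotonicity in the state follows from that of $g$ and $\Phi$. By \eqref{eq:qss},
\begin{equation}\label{eq:limit}
J_f\to\Phi(L)\quad\text{and}\quad U_\infty\to g(\Phi(L))\qquad\text{as }t_f\to\infty .
\end{equation}

\begin{enumerate}[i.]
\item For $L=U^*$, the limit of $U_\infty$ is $g(0)=U^*$. During the treatment, \eqref{eq:balance} gives
\[
\frac{d}{dt}\big(\Phi(U)+Y\big)=\dot U+\dot Y-U^*\frac{\dot U}{U}=-\beta U^*\eta V .
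\]
So $J_f$ is nonincreasing in $t_f$, and strictly decreasing if $\eta>0$.

\item By \eqref{eq:outcome} and the convexity of $\Phi$,
\[
Y_f=\Phi(U_\infty)-\Phi(U_f)\ge\Big(\frac{U^*}{U_f}-1\Big)(U_f-U_\infty),
\]
which gives \eqref{eq:soft}. If $L<U^*$, then \eqref{eq:qss} shows that $U_f<U^*$ eventually and that the bound tends to $0$. Hence $U_\infty\to L$, and this limit is smaller for the softer treatment.

\item \emph{Existence of the wave.} For $t\ge t_f$ we have
\[
\dot V=pY-(c+\delta)V,\qquad \dot Y=\beta(U-U^*)V\le\beta U_0V .
\]
By the choice of $\kappa$, the function $Z:=V-\kappa(Y-Y_f)$ satisfies
\[
\dot Z\ge pY-\frac p\kappa V\ge-\frac p\kappa Z .
\]
Since $Z(t_f)=V_f>0$, it remains positive. By \eqref{eq:first}, this means that
\begin{equation}\label{eq:barrier}
V>\kappa\big(\Phi(U_f)-\Phi(U)\big),\qquad t\ge t_f .
\end{equation}
If $U_f>U^*$, then $U$ crosses $U^*$ after $t_f$, because $U_\infty<U^*$. At that moment $V>\kappa\Phi(U_f)$. For a strong treatment, $U_f>L>U^*$ gives $\Phi(U_f)>\Phi(L)>0$.

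\emph{Comparison of two treatments.} Label them by superscripts so that $U^*<L^{(1)}<L^{(2)}$. By \eqref{eq:qss} and \eqref{eq:limit}, for all large final times,
\[
U_f^{(1)}<U_f^{(2)},\quad J_f^{(1)}<J_f^{(2)},\quad
V_f^{(1)}<\kappa\big(\Phi(U_f^{(2)})-\Phi(U_f^{(1)})\big).
\]
The second inequality gives $U_\infty^{(2)}<U_\infty^{(1)}$. Together with the first, it shows that the area $\int_{t_f}^\infty V\,dt=\beta^{-1}\ln(U_f/U_\infty)$ is larger for treatment~2.

To compare the peaks, write the viral load after treatment $j$ as a function $v_j(s)$ of $s=U\in(U_\infty^{(j)},U_f^{(j)}]$. This is possible because $\dot U<0$. The equation for $\dot V$ and \eqref{eq:first} give
\begin{equation}\label{eq:phase}
-\beta s\,v_j\,v_j'=p\big(J_f^{(j)}-\Phi(s)\big)-(c+\delta)v_j .
\end{equation}
The domain of $v_2$ contains that of $v_1$. At $s=U_f^{(1)}$ we have $v_2>v_1$, by \eqref{eq:barrier} and the third inequality. If $v_2-v_1$ had a zero, its derivative at the largest zero $s$ would therefore be nonnegative. But at any zero, \eqref{eq:phase} gives
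\[
(v_2-v_1)'(s)=-\frac{p\big(J_f^{(2)}-J_f^{(1)}\big)}{\beta s\,v_1(s)}<0 .
\]
So $v_2>v_1$ on the whole domain of $v_1$, including the point where $v_1$ is maximal. Hence $\hat V_f^{(2)}>\hat V_f^{(1)}$.

\item Write $U_\infty=U^*e^{-w}$, with $w>0$. Then
\[
\frac{\delta}{p}V_f\le J_f=\Phi(U_\infty)=U^*(e^{-w}-1+w)\le\frac{U^*w^2}{2}.
\]
Since $\delta/(pU^*)=\beta/c$, this is \eqref{eq:short}.\qedhere
\end{enumerate}
\end{proof}

\begin{remark}[Pulsed administration]
Theorem~\ref{thm:main} holds for any piecewise continuous efficacy on $[t_i,t_f]$, including the one produced by periodic pills or injections. The constant efficacy convention of \cite{perez} enters only through Property~\ref{prop:dose}, which identifies a larger dose with a larger $L$. That identification is not claimed for time-varying efficacies. For time-varying transmission rates, such monotonicity can fail already in the SIR model \cite{chikina}.
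\end{remark}

\begin{remark}[Numerical example]
Patient `A' of \cite{perez} has $\beta=1.35\times10^{-7}$ and $c=2.4$. By \eqref{eq:short}, any treatment stopped at $V_f=10^6$, about $5\%$ of the untreated peak reported there, ends with $U_\infty<0.72\,U^*$.
\end{remark}

\section{Conclusions and future works}\label{sec:conc}

The classification of single interval treatments follows from the balance law \eqref{eq:balance}, without any stability analysis. The argument has three parts:
\begin{enumerate}
\item A treatment that is never stopped leads to a level $L$, and $L$ increases with the efficacy when the latter is constant.
\item A long but finite treatment leads close to $g(\Phi(L))$. This value equals $L$ for $L\le U^*$ and decreases with $L$ beyond $U^*$, where a second wave appears and grows with $L$.
\item Any infection load left at $t_f$ is added to the argument of $g$, and so lowers the outcome.
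\end{enumerate}
A natural next question is which dosing intervals and drug elimination rates keep $L$ increasing in the dose when the pharmacokinetics is modeled explicitly.

\section*{Appendix: Stability of the equilibrium sets}

This appendix recovers \cite[Theorems~3.1, 3.2 and~3.4]{perez}. It is not used above. The equilibria of the untreated system are the states with $Y=0$, and they split into
\[
\setX_s^{st}:=\{(U,0,0):0\le U\le U^*\},\qquad
\setX_s^{un}:=\{(U,0,0):U>U^*\}.
\]
A set of equilibria is \emph{stable} if solutions in $\setX$ stay within any prescribed distance of it, provided they start close enough to it. Its \emph{domain of attraction} consists of the initial states for which that distance tends to zero. It is \emph{asymptotically stable} in a region if it is stable and its domain of attraction contains the region.

\begin{theoremA}
For the untreated system, $\setX_s^{st}$ is the largest stable set of equilibria, and its domain of attraction is $\setX\setminus\setX_s^{un}$. It is the smallest closed set attracting that region. Hence it is the only closed set of equilibria that is asymptotically stable in $\setX\setminus\setX_s^{un}$, while $\setX_s^{un}$ is unstable and attracts no state with $Y>0$.
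\end{theoremA}

\begin{proof}
Up to positive constant factors, $M:=\max\{U-U^*,0\}+Y$ is the distance to $\setX_s^{st}$. While $U>U^*$, we have $\dot M=-\beta U^*V\le0$. Once $U\le U^*$, this remains true, and $\dot M=\beta(U-U^*)V\le0$. So $\setX_s^{st}$ is stable.

By \eqref{eq:first} and \eqref{eq:final}, the solution from $(a,0,\epsilon)$ with $a>U^*$ crosses $U=U^*$ with $Y>\Phi(a)>0$, however small $\epsilon>0$ is. Hence no set of equilibria containing $(a,0,0)$ is stable.

A state with $Y>0$ converges to an equilibrium with $U<U^*$. For $U>0$ this is Lemma~\ref{lem:main} with \eqref{eq:final}. For $U=0$, the equations for $I$ and $V$ are linear and their solutions decay. States with $Y=0$ are at rest. This determines the domain of attraction, and it shows that a closed set attracting the points of $\setX_s^{st}$ must contain them.
\end{proof}

\end{document}
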